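# Standard Divergences Are Inadmissible Scoring Functions for Outlier Hypothesis Testing on Non-Binary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low complexity tests for outlier hypothesis testing rank sequences by a scoring function, and their guarantees are expressed through the error exponent of a single comparison. Diao, Wang and Zhou observed numerically that neither the KL divergence nor the generalized Jensen–Shannon (GJS) divergence is uniformly the better score. We ask whether either is admissible, that is, whether its exponent can be raised for some distributions only at a loss for others. We consider fixed-length tests and distributions with full support on a finite alphabet.

On three or more symbols, every smooth $f$-divergence is dominated by another scoring function, except possibly for two explicit values of the pair formed by the normalized third and fourth derivatives of its generator. The KL, GJS, Hellinger, $\chi^2$ and Rényi divergences are all dominated. For generic distributions at small distance $\varepsilon$, the gain is of order $\varepsilon^6$. We find its constant and prove a matching converse for arbitrary comparison rules.

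For the GJS divergence we also give a closed-form corrected comparison. It never lowers the exponent, and it raises the exponent whenever the likelihood ratio takes at least four values. For one outlier among any $M\ge3$ sequences on four or more symbols, this yields a linear-time test that dominates the exhaustive search test of Li, Nitinawarat and Veeravalli. On two symbols, no rule dominates the GJS divergence.

## I. Introduction

In outlier hypothesis testing (OHT), one observes $M$ independent sequences. Most are drawn i.i.d. from a nominal distribution $P_{\rm N}$, and $t<M/2$ are drawn i.i.d. from an anomalous distribution $P_{\rm A}$. The outliers must be found without knowledge of either distribution. Li, Nitinawarat and Veeravalli [2] analyzed the generalized likelihood test, which searches over all candidate sets. Bu, Zou and Veeravalli [3] avoided this search by ranking the sequences by their KL divergence from a reference sequence.

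Diao, Wang and Zhou [1] allowed an arbitrary scoring function $f$ in the ranking and bounded the misclassification exponent through a function $\eta_f$. Their numerical results show that the KL and GJS divergences are each better for some distributions. This suggests a question that, to our knowledge, has not been studied: *can a scoring function be improved for some distributions without any loss for the others?* Such an improvement can be adopted with no knowledge of the distributions.

### A. Main Contributions

We first treat smooth $f$-divergences. On three or more symbols, apart from two exceptional values of the derivatives at one, we construct a scoring function $g$ with $\eta_g\ge\eta_f$ everywhere and $\eta_g>\eta_f$ on an open set (Theorem 1). It corrects $f$ by the kurtosis and skewness of a transformed likelihood ratio. For close distributions we compute the leading term of the gain. We also show that no comparison rule can exceed this gain both at a pair of distributions and at its mirror image (Theorem 2).

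We next treat the GJS divergence, with no assumption that the distributions are close. A correction computable in $O(|\mathcal X|)$ operations never lowers the exponent and raises it at every pair whose likelihood ratio takes at least four values (Theorem 3). At such pairs it improves the guarantee of [1, Theorem 1] for all $(M,t)$, and the exact exponent of the exhaustive search test for $t=1$ and all $M\ge3$. Finally, the GJS divergence cannot be dominated on a binary alphabet (Theorem 4).

### B. Other Related Studies

Generalized likelihood statistics are optimal under generalized Neyman–Pearson criteria [4], [5]. Those results do not address forced decisions whose exponents depend on the unknown distributions. Example 1 of [2] shows that, for $M=3$, no universal test attains the exponent available with known distributions, but it does not decide whether the generalized likelihood test can be improved. Geiger et al. [10] attain that exponent when $M$ grows with the sample size, or in a weaker typical sense. Pairwise scores have also been used for continuous sequences [11] and sequence matching [12].

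The idea of uniformly improving a generalized likelihood test by reassigning part of its decision regions appears in work of Erez and Feder [6] on linear Gaussian channels. Exponent requirements that depend on unknown parameters were studied in [7], [8]. Harsha, Ravi and Koch [9] compared divergences in one-sample testing at a fixed level, where $f$-divergences agree to second order. A difficulty specific to Theorem 1 is that the improved test must again come from a function of two sequences.

### Notation

The alphabet $\mathcal X$ is finite and logarithms are natural. We write $D$ for the KL divergence and $H$ for entropy. A *pair* $\mathbf P=(P_1,P_2)$ consists of two distinct distributions with full support. Products and ratios of functions on $\mathcal X$ are taken pointwise. For a triple of distributions $z=(A,Q,B)$, its mirror image is $\bar z=(B,Q,A)$.

## II. Problem Formulation and Existing Results

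### A. Problem Formulation

Fix $\alpha\in\mathbb N$. A *comparison rule* $\Phi$ observes two candidate sequences and $\alpha$ reference sequences, all independent and of length $n$. One candidate is i.i.d. $P_1$ and all other sequences are i.i.d. $P_2$. The rule, which may be randomized, must identify that candidate without knowing $\mathbf P$. Its exponent is
$$E(\Phi|\mathbf P):=\liminf_{n\to\infty}-\tfrac1n\log e_n,$$
where $e_n$ is the larger of its two error probabilities.

Let $A,B$ be the types of the candidates and $Q$ the average type of the references. When the first candidate has law $P_1$, the rate function of $z=(A,Q,B)$ is [13]
$$I_{\mathbf P}(z):=D(A\|P_1)+\alpha D(Q\|P_2)+D(B\|P_2).$$

A *scoring function* $f$ takes values in $[0,\infty]$ and vanishes exactly when its two arguments coincide. The rule that selects the candidate with the larger score has exponent at least
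$$\eta_f(\mathbf P):=\inf\{I_{\mathbf P}(z):\ f(A,Q)\le f(B,Q)\}.\tag{1}$$
Where the scores are finite, put $\Delta_f(z):=f(A,Q)-f(B,Q)$.

A scoring function or rule *dominates* $f$ if its exponent is at least $\eta_f$ at every pair and larger at some pair. In that case $f$ is *inadmissible*.

With $m_A:=(A+\alpha Q)/(1+\alpha)$, the GJS divergence is
$$G(A,Q):=D(A\|m_A)+\alpha D(Q\|m_A)=\min_W\big[D(A\|W)+\alpha D(Q\|W)\big].$$
It is continuous and jointly convex, and
$$I_{\mathbf P}(z)=D(A\|P_1)+(1+\alpha)D(m_B\|P_2)+G(B,Q).\tag{2}$$

### B. Existing Results

Two known results connect (1) with OHT.

1. For known $t$ and any scoring function $f$, the low complexity test of [1, Algorithm 1] has misclassification exponent at least
$$\min\{\eta_f(P_{\rm A},P_{\rm N}),\ \eta_f(P_{\rm N},P_{\rm A})\},\qquad\alpha=1.\tag{3}$$
This is [1, Theorem 1].

2. For $t=1$, the generalized likelihood test has exponent exactly
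$$\eta_G(P_{\rm A},P_{\rm N}),\qquad\alpha=M-2.\tag{4}$$
This is [2, Theorem 2]. The constraint stated there depends on the last $M-2$ distributions only through their average, so by convexity they can be taken equal.

## III. Main Results for Smooth Divergences

In this section $\alpha=1$. A *smooth $f$-divergence* is $f(A,Q)=\sum_xQ(x)\varphi(A(x)/Q(x))$, with the usual conventions at zeros, where $\varphi$ is convex, is $C^\infty$ near $1$, and has $\varphi(1)=0$ and $\varphi''(1)>0$. Without changing $\eta_f$, we normalize $\varphi'(1)=0$ and $\varphi''(1)=1$.

### A. Test Design and Asymptotic Intuition

Write $\varphi_3=\varphi'''(1)$ and $\varphi_4=\varphi''''(1)$, and define
$$a:=\frac{6\varphi_4+9\varphi_3^2+50\varphi_3+33}{12},\qquad b:=\frac{(9+5\varphi_3)(11+7\varphi_3)}{24}.$$
The values of $(a,b)$ are $(\frac13,\frac23)$ for KL, $(-\frac1{16},\frac1{32})$ for GJS and $(\frac1{16},\frac1{32})$ for the squared Hellinger distance. Both constants vanish only if
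$$(\varphi_3,\varphi_4)\in\Big\{\big(-\tfrac95,\tfrac{116}{25}\big),\ \big(-\tfrac{11}7,\tfrac{572}{147}\big)\Big\}.\tag{5}$$

For $P$ with full support, let $\mathcal S_P:=\{\zeta:\mathbb E_P\zeta=0,\ \mathbb E_P\zeta^2=1\}$. On this sphere define
$$K_P(\zeta):=\frac a4\,\mathbb E_P\zeta^4-\frac b6\,(\mathbb E_P\zeta^3)^2 .$$
Its gradient $V_P(\zeta)$ is the projection in $L^2(P)$ of $a\zeta^3-b(\mathbb E_P\zeta^3)\zeta^2$ onto the orthogonal complement of $\{1,\zeta\}$. Put
$$\Gamma(P,\zeta):=\frac{\mathbb E_P[V_P(\zeta)^2]}{1152}.$$
Call $(P,\zeta)$ *regular* if $K_P(\zeta)$ is not a critical value of $K_P$. Regular points form an open set, invariant under $\zeta\mapsto-\zeta$, on which $\Gamma>0$.

Let $\xi(u):=(3\log u-\varphi'(u))/2$. For $A\ne Q$ close to $Q$, let $\kappa(A,Q)$ be the value of $K_Q$ at $\xi(A/Q)$, standardized to mean zero and variance one under $Q$. Our scoring function is
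$$g(A,Q):=f(A,Q)-\frac43f(A,Q)^2\int_0^{\kappa(A,Q)}\omega\big(f(A,Q),Q,k\big)\,dk,\tag{6}$$
where $\omega$ is a cutoff with values in $[0,1]$, specified in Appendix B. The correction is zero unless $A$ is close to $Q$.

The intuition is as follows. Each pair has a most likely error triple $(A,Q,B)$ on the decision boundary. If this triple is not also a most likely error under the opposite hypothesis, the boundary can be moved there at no cost. For the new rule to come from a scoring function, the change must have the form $h(A,Q)-h(B,Q)$. We therefore need one quantity that moves in a consistent direction from $A$ to $B$ at these triples. Appendix A shows that, to leading order, $\kappa$ does so.

### B. Theoretical Results and Discussions

For $\zeta\in\mathcal S_P$ and small $\varepsilon>0$, write $\mathbf P_\varepsilon:=(P(1+\varepsilon\zeta),P)$. Appendix A shows that $\eta_f(\mathbf P_\varepsilon)=\varepsilon^2/12+O(\varepsilon^3)$.

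**Theorem 1.** *Let $f$ be a smooth $f$-divergence.*

*(i) For every compact set $\mathcal K$ of regular points, there is a scoring function $g$ of the form (6) such that $\eta_g\ge\eta_f$ at every pair and, uniformly on $\mathcal K$ as $\varepsilon\to0$,*
$$\eta_g(\mathbf P_\varepsilon)\ge\eta_f(\mathbf P_\varepsilon)+\Gamma(P,\zeta)\,\varepsilon^6-O(\varepsilon^7).$$

*(ii) If $|\mathcal X|\ge3$ and (5) fails, then $(P,\zeta)$ is regular for every non-uniform $P$ with full support and almost every $\zeta\in\mathcal S_P$. In particular, $f$ is dominated by a scoring function.*

For the converse, define the normalized gain of a comparison rule by
$$J_\Phi(P,\zeta,\varepsilon):=\varepsilon^{-6}\big[E(\Phi|\mathbf P_\varepsilon)-\eta_f(\mathbf P_\varepsilon)\big].$$

**Theorem 2.** *Let $f$ be a smooth $f$-divergence, $\Phi$ any comparison rule, $P$ a distribution with full support, $\zeta\in\mathcal S_P$ and $j\in\mathbb R$. Then*
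$$\liminf_{(P',\zeta',\varepsilon')\to(P,-\zeta,0)}J_\Phi(P',\zeta',\varepsilon')\ge j\quad\Longrightarrow\quad\limsup_{\varepsilon\to0}J_\Phi(P,\zeta,\varepsilon)\le2\Gamma(P,\zeta)-j .$$

The proofs are in Appendices B and C. We add four remarks.

Firstly, the standard divergences all avoid (5). A symmetric smooth $f$-divergence has $\varphi_3=-3/2$. A power divergence has $\varphi''(u)=u^{\varphi_3}$, so $\varphi_4=\varphi_3(\varphi_3-1)$, which holds at neither point of (5). Rényi divergences of finite positive order are increasing functions of power divergences and have the same $\eta_f$.

Secondly, choose $\mathcal K$ to contain neighborhoods of regular points $(P,\pm\zeta)$. Replacing $f$ by $g$ in [1, Algorithm 1] then never lowers the guarantee (3). At $\mathbf P_\varepsilon$ it raises both terms of (3) by at least $(\Gamma-o(1))\varepsilon^6$.

Thirdly, the constant $\Gamma$ is sharp. With this $\mathcal K$, the case $j=\Gamma$ of Theorem 2 shows that the gain of $g$ at $(P,\zeta)$ is $(\Gamma+o(1))\varepsilon^6$, and that a rule dominating $g$ adds only $o(\varepsilon^6)$. The case $j=0$ shows that any rule dominating $f$ gains at most $(2\Gamma+o(1))\varepsilon^6$. Thus, for close distributions, the free improvement is necessarily small, of relative order $\varepsilon^4$.

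Finally, no rule is everywhere at least as good as both the KL and GJS divergences. Appendix A gives
$$\eta_{\rm KL}(\mathbf P_\varepsilon)-\eta_G(\mathbf P_\varepsilon)=\frac{\mathbb E_P\zeta^3}{144}\,\varepsilon^3+O(\varepsilon^4).\tag{7}$$
When $\mathbb E_P\zeta^3>0$, such a rule would contradict Theorem 2 for the GJS divergence with $j=0$.

## IV. Main Results for the GJS Divergence

In this section $\alpha\in\mathbb N$ is arbitrary and the distributions need not be close.

### A. Test Design and Asymptotic Intuition

Given $z=(A,Q,B)$, work on the set $\{x:Q(x)B(x)>0\}$ with
$$w:=\frac{\alpha QB}{\alpha Q+B},\qquad\langle y,y'\rangle:=\sum_xw(x)y(x)y'(x),\qquad\|y\|^2:=\langle y,y\rangle .$$
Let $\ell$ and $p$ be $\log(B/Q)$ and $\log(B/m_A)$, each centered to have $w$-mean zero. Define
$$k:=\frac{\|\ell\|}{\|p\|}\,p-\ell,\qquad R(z):=\frac{\|p\|\,\|\ell\|-\langle p,\ell\rangle}{1+\max_x|k(x)|}\ \ge0,$$
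with $R(z):=0$ if the set is empty or $p=0$. We say that *$A$ is farther from $Q$ than $B$* if
$$G(A,Q)-R(A,Q,B)>G(B,Q)-R(B,Q,A).\tag{8}$$
Let $\eta_*(\mathbf P)$ be the infimum of $I_{\mathbf P}(z)$ over the triples for which (8) fails.

The quantity $R(z)$ is a margin that the first hypothesis can concede at no cost. If $\Delta_G(z)\le R(z)$, moving mass between $Q$ and $B$ produces a triple on which the GJS rule already errs and whose rate is no larger, whatever $\mathbf P$ is.

We use (8) in two tests. Ties are broken arbitrarily, and (8) need not be transitive.

**Algorithm 1** (known $t<M/2$, with $\alpha=1$).

1. Choose any index $l$. List $l$ first, followed by the other sequences merge-sorted from nearest to farthest by (8), with $Q$ the type of sequence $l$.
2. Let $i^*$ be entry number $\lceil M/2\rceil$ of the list.
3. Repeat step 1 with $i^*$ in place of $l$, and output the last $t$ entries.

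**Algorithm 2** ($t=1$, with $\alpha=M-2$).

1. Set $c=1$.
2. For $i=2,\dots,M$, compare sequences $c$ and $i$ by (8), with $Q$ the average type of the other $M-2$ sequences. Let $c$ be the farther one.
3. Output $c$.

Given the types, these tests use $O(|\mathcal X|M\log M)$ and $O(|\mathcal X|M)$ operations, respectively.

### B. Theoretical Results and Discussions

**Theorem 3.** *For every $\alpha$ and every pair, $\eta_*(\mathbf P)\ge\eta_G(\mathbf P)$. The inequality is strict whenever $P_1/P_2$ takes at least four values. Moreover:*

- *Algorithm 1 has misclassification exponent at least $\min\{\eta_*(P_{\rm A},P_{\rm N}),\eta_*(P_{\rm N},P_{\rm A})\}$, with $\alpha=1$.*
- *Algorithm 2 has misclassification exponent at least $\eta_*(P_{\rm A},P_{\rm N})$, with $\alpha=M-2$.*

**Theorem 4.** *Let $|\mathcal X|=2$ and $\alpha\in\mathbb N$. If a comparison rule has $E(\Phi|\mathbf P)>\eta_G(\mathbf P)$ at some pair, then $E(\Phi|\mathbf P')<\eta_G(\mathbf P')$ at another pair.*

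The proofs are in Appendices D and E.

Since (4) is exact, Algorithm 2 is never worse in exponent than the exhaustive search test. It is strictly better for almost every pair when $|\mathcal X|\ge4$. Any test for one outlier induces a comparison rule, so Theorem 4 shows that no test dominates exhaustive search when $t=1$ and $|\mathcal X|=2$.

For $\alpha=1$, Theorems 1 and 4 show that **the GJS scoring function is admissible if and only if the alphabet is binary.**

## V. Conclusion

On non-binary alphabets, the standard scoring functions for OHT can be improved at no cost in exponent. We determined the size of the improvement for generic close distributions and gave a global closed-form improvement of the GJS comparison.

Three points remain open. We do not know whether the divergences satisfying (5) are admissible. We do not claim that the improved rules are themselves admissible. Finally, for $t\ge2$ we improve the guarantee (3), which need not be the exact exponent of the test in [1].

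## Appendix

### A. Preliminaries

**A two-point bound.** For any rule $\Phi$, pairs $\mathbf P,\mathbf P'$ and triple $z$,
$$E(\Phi|\mathbf P)\le I_{\mathbf P}(z)\quad\text{or}\quad E(\Phi|\mathbf P')\le I_{\mathbf P'}(\bar z).\tag{9}$$
To see this, take types converging to $z$, with the same type for all references. Their product type class has probability $e^{-nI_{\mathbf P}(z)+o(n)}$ under the first hypothesis with $\mathbf P$. It has probability $e^{-nI_{\mathbf P'}(\bar z)+o(n)}$ under the second hypothesis with $\mathbf P'$. Both conditional laws on the class are uniform, so the two conditional error probabilities sum to at least one. One of them is at least $1/2$ infinitely often, which gives (9).

**Conventions.** In the rest of Appendices A–C, $\alpha=1$ and $I=I_{\mathbf P_\varepsilon}$. Estimates are uniform over $\zeta\in\mathcal S_P$ and over $P$ in a compact set of distributions with full support. Perturbations are written as $Qy$ with $\mathbb E_Qy=0$ and measured in $L^2(Q)$. Gradients are functions on $\mathcal X$ modulo constants. We write $V(c_1,c_2,c_3)$ for $(c_1V,c_2V,c_3V)$, and $3\times3$ matrices act on the three components.

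**The most likely error triple.** Substitute $z=P(1+\varepsilon y)$ componentwise. The functions $I/\varepsilon^2$ and $\Delta_f/\varepsilon^2$ extend smoothly to $\varepsilon=0$, where they equal
$$\tfrac12\big(\|y_A-\zeta\|^2+\|y_Q\|^2+\|y_B\|^2\big)\quad\text{and}\quad\tfrac12\big(\|y_A-y_Q\|^2-\|y_B-y_Q\|^2\big).$$
At $\varepsilon=0$, the rescaled equations $\nabla(I+s\Delta_f)=0$ and $\Delta_f=0$ are solved by $y=\zeta(\frac56,\frac13,-\frac16)$ and $s=\frac13$. The constraint gradient is nonzero, and the Lagrangian has the positive definite Hessian
$$\Lambda=\frac13\begin{pmatrix}4&-1&0\\-1&3&1\\0&1&2\end{pmatrix},\qquad\Lambda^{-1}(1,-2,1)^{\mathsf T}=(0,-3,3)^{\mathsf T}.$$
For small $\varepsilon$, the implicit function theorem gives a solution $z^*=(A,Q,B)$ with $s=\frac13+O(\varepsilon)$.

Let $\mathcal N$ be a ball of radius $C\varepsilon$ about $(P,P,P)$, with $C$ so large that $I>\varepsilon^2$ outside it. On $\mathcal N$, the Lagrangian $L:=I+s\Delta_f$ has Hessian $\Lambda+O(\varepsilon)$, so it is minimized at $z^*$. Since $I\ge L$ on error triples,
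$$\eta_f(\mathbf P_\varepsilon)=I(z^*)=\varepsilon^2/12+O(\varepsilon^3).$$

The same argument applies to another score $\tilde f$. Suppose $\tilde s\ge0$ and $\tilde L=I+\tilde s\Delta_{\tilde f}$ has Hessian $\Lambda+O(\varepsilon)$ on $\mathcal N$, with $\tilde L(z^*)\le\varepsilon^2$ and $\gamma=\nabla\tilde L(z^*)$. Then
$$\eta_{\tilde f}(\mathbf P_\varepsilon)\ge\tilde L(z^*)-\big(\tfrac12+O(\varepsilon)\big)\gamma^{\mathsf T}\Lambda^{-1}\gamma.\tag{10}$$

For example, let $\tilde f$ be another normalized smooth divergence and take $\tilde s=s$. Then $\gamma=O(\varepsilon^2)$ and $\Delta_{\tilde f}(z^*)=(\tilde\varphi_3-\varphi_3)\varepsilon^3\mathbb E_P\zeta^3/24+O(\varepsilon^4)$. Applying (10) in both directions proves (7), since $\varphi_3=-1$ for KL and $\varphi_3=-3/2$ for GJS.

**Expansion at $z^*$.** Put $u=A/Q$, $v=B/Q$, $X=\xi(u)$, $Y=\xi(v)$ and $1/s=3+\delta$. Let $\psi(u):=u\varphi'(u)-\varphi(u)$. Expanding $\xi'=(3/u-\varphi'')/2$ and $\psi'=u\varphi''$ at $1$ gives
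$$\xi=(u-1)-\tfrac{3+\varphi_3}4(u-1)^2+O(|u-1|^3),\qquad\log u=\xi+l_2\xi^2+O(\xi^3),$$
$$\psi=\xi+e(\xi),\qquad e(\xi)=e_2\xi^2+\tfrac a2\xi^3+O(\xi^4),$$
where $l_2=(1+\varphi_3)/4$ and $e_2=(5+3\varphi_3)/4$.

Stationarity in $Q$ and $B$ says that $\log(Q/P)+s[\psi(v)-\psi(u)]$ and $\log(B/P)-s\varphi'(v)$ are constant. Subtracting and dividing by $s$, we get
$$X+Y+e(X)-e(Y)+\delta\log v=c\tag{11}$$
for a constant $c$.

Here $X=\varepsilon\zeta/2+O(\varepsilon^2)$, $X+Y=O(\varepsilon^2)$ and $\delta=O(\varepsilon)$. Hence $c=O(\varepsilon^2)$ and
$$X+Y=c+\delta X+O(\varepsilon^3),\qquad e(X)-e(Y)=2e_2X(c+\delta X)+aX^3+O(\varepsilon^4).\tag{12}$$
Substituting in (11),
$$(1+\delta)Y=c-(1+2e_2c)X-U+O(\varepsilon^4),\qquad U:=\delta(2e_2+l_2)X^2+aX^3.\tag{13}$$

Let $r^2=\operatorname{Var}_QX$, so that $r=\varepsilon/2+O(\varepsilon^2)$. Let $\hat X,\hat Y$ be the standardized versions of $X,Y$, and put $\mu=\mathbb E_Q\hat X^3$. Since $\mathbb E_Qu=\mathbb E_Qv=1$, Taylor expansion gives
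$$2f(A,Q)=r^2+\tfrac{9+5\varphi_3}6r^3\mu+O(\varepsilon^4),\qquad2f(B,Q)=(1-2\delta)r^2-\tfrac{9+5\varphi_3}6r^3\mu+O(\varepsilon^4).$$
These are equal, so $\delta=-(9+5\varphi_3)r\mu/6+O(\varepsilon^2)$. As $2e_2+l_2=(11+7\varphi_3)/4$,
$$U=r^3(a\hat X^3-b\mu\hat X^2)+O(\varepsilon^4).\tag{14}$$
Write $V=V_Q(\hat X)=V_P(\zeta)+O(\varepsilon)$. Standardizing (13) gives $-\hat Y=\hat X+r^2V+O(\varepsilon^3)$. Since $K_Q$ is even and has gradient $V$ at $\hat X$,
$$\kappa(B,Q)-\kappa(A,Q)=r^2\|V\|^2+O(\varepsilon^3).\tag{15}$$

### B. Proof of Theorem 1 (Dominating Scoring Function)

**1) The cutoff.** The set of $(Q,k)$ such that $Q$ has full support and $k$ is not a critical value of $K_Q$ is open. Choose a smooth $\rho$ with values in $[0,1]$ and compact support in this set, equal to $1$ near $\{(P,K_P(\zeta)):(P,\zeta)\in\mathcal K\}$. Let $\mathcal C$ be the projection of its support onto the first coordinate.

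Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For small $\lambda_0>0$, set
$$\omega(\lambda,Q,k):=\big[\chi(\lambda/\lambda_0)\,\rho(Q,k)\big]^2,\qquad F(\lambda,Q,k):=-\tfrac43\lambda^2\int_0^k\omega(\lambda,Q,k')\,dk'.$$
Then $g=f+h$, where $h=F(f,Q,\kappa)$ if $Q\in\mathcal C$ and $0<f<\lambda_0$, and $h=0$ otherwise.

The following bounds are uniform in $\lambda_0$. First,
$$|\lambda\partial_\lambda\omega|+|\partial_Q\omega|+|\partial_k\omega|=O(\sqrt\omega).\tag{16}$$
Second, derivatives of $\kappa$ of order $i$ are $O(\|A-Q\|^{-i})$, so $h$ is $C^2$ with Hessian $O(\|A-Q\|^2)$. Third, $|h|\le f/2$ for small $\lambda_0$, so $g$ is a scoring function.

**2) Close pairs.** Let $P$ range over a fixed compact neighborhood of $\mathcal C$ in the interior of the simplex. At $z^*$, put $\lambda=f(A,Q)=f(B,Q)$, $\kappa_A=\kappa(A,Q)$ and $\kappa_B=\kappa(B,Q)$. Let $\bar\omega$ be the average of $\omega(\lambda,Q,\cdot)$ between $\kappa_A$ and $\kappa_B$, or its value there if they coincide. Since $\frac43\lambda^2=r^4/3+O(\varepsilon^5)$, (15) gives
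$$\Delta_g(z^*)=\bar\omega\big(\tfrac13r^6\|V\|^2+O(\varepsilon^7)\big).$$

Take $\tilde s=s/(1+\partial_\lambda F(\lambda,Q,\kappa_A))=\frac13+O(\varepsilon)$. Let superscripts $A,B$ denote evaluation at $\kappa_A,\kappa_B$. Since $\nabla L(z^*)=0$, the gradient of $I+\tilde s\Delta_g$ at $z^*$ is
$$\gamma=\tilde s\Big[(\partial_\lambda F^A-\partial_\lambda F^B)\nabla f(B,Q)+(0,\partial_QF^A-\partial_QF^B,0)+\partial_kF^A\,\nabla\kappa_A-\partial_kF^B\,\nabla\kappa_B\Big].$$
We have $|\kappa_B-\kappa_A|=O(\varepsilon^2)$, and the average of $\sqrt\omega$ is at most $\sqrt{\bar\omega}$. By (16), the first two terms are $O(\varepsilon^5\sqrt{\bar\omega})$, and both $\omega^A$ and $\omega^B$ equal $\bar\omega+O(\varepsilon^2\sqrt{\bar\omega})$. Also,
$$\nabla\kappa_A=r^{-1}V(1,-1,0)+O(1),\qquad\nabla\kappa_B=r^{-1}V(0,1,-1)+O(1).$$
Therefore $\gamma=-\frac19\bar\omega r^3V(1,-2,1)+O(\varepsilon^4\sqrt{\bar\omega})$, and (10) yields
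$$\eta_g(\mathbf P_\varepsilon)-\eta_f(\mathbf P_\varepsilon)\ge\bar\omega\,r^6\Big[\frac{2-\bar\omega}{18}\|V\|^2-O(\varepsilon)\Big].\tag{17}$$

If $\bar\omega>0$, then $(Q,\kappa_A)$ is within $O(\varepsilon^2)$ of the support of $\rho$, so $\|V\|$ is bounded away from zero. Hence the right side of (17) is nonnegative for all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ does not depend on $\lambda_0$.

For $(P,\zeta)\in\mathcal K$ and small $\varepsilon$, we have $\bar\omega=1$. The right side is then $\Gamma\varepsilon^6-O(\varepsilon^7)$, because $18\cdot2^6=1152$.

**3) All other pairs.** Suppose $\eta_g(\mathbf P)<\eta_f(\mathbf P)$. Then some triple $z=(A,Q,B)$ has $g(A,Q)\le g(B,Q)$ and $I_{\mathbf P}(z)<\eta_f(\mathbf P)$, which forces $f(A,Q)>f(B,Q)$. So $h$ is nonzero at $(A,Q)$ or $(B,Q)$. It follows that $Q\in\mathcal C$, $f(B,Q)<\lambda_0$ and $f(A,Q)\le3\lambda_0$. Thus $A$ and $B$ are within $O(\sqrt{\lambda_0})$ of $Q$.

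Let $B'=B+Q-A$, a distribution for small $\lambda_0$, and let $W\propto\sqrt{P_1P_2}$. By (2),
$$I_{\mathbf P}(z)+O(\lambda_0)\ge I_{\mathbf P}(A,A,B')=I_{\mathbf P}(W,W,P_2)+2D(A\|W)+D(B'\|P_2).$$
The triple $(W,W,P_2)$ is feasible in (1), so the last two terms are $O(\lambda_0)$. By Pinsker's inequality, $W$ and $P_2$ are within $O(\sqrt{\lambda_0})$ of $Q$, and so is $P_1\propto W^2/P_2$. For small $\lambda_0$, step 2 applies to $\mathbf P$, a contradiction. This proves (i).

**4) Regular points.** Let $|\mathcal X|\ge3$, $(a,b)\ne(0,0)$ and $P$ be non-uniform. On $\mathcal S_P$,
$$\mathbb E\zeta^4-(\mathbb E\zeta^3)^2-1=\mathbb E\big(\zeta^2-\zeta\,\mathbb E\zeta^3-1\big)^2,$$
which vanishes exactly when $\zeta$ takes two values. If $a/4=b/6$, this shows that $K_P$ is not constant.

Otherwise, evaluate $K_P$ at the standardized indicator of a symbol of mass $q$. The value is
$$\frac a4+\Big(\frac a4-\frac b6\Big)\Big(\frac1{q(1-q)}-4\Big).$$
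Two symbols of different masses give different values, since their masses sum to less than one. So again $K_P$ is not constant.

A non-constant polynomial on a connected sphere has finitely many critical values, and each of its level sets has measure zero. This proves (ii). ∎

### C. Proof of Theorem 2 (Converse)

We construct a pair $\mathbf P'$ whose most likely error under the second hypothesis lies near $z^*$. Put
$$L'(z):=I_{\mathbf P'}(\bar z)-s'\Delta_f(z),\qquad1/s'=3+\delta',\qquad\delta'=-\delta+O(\varepsilon^2).$$
At $z^*$, modulo constants and for any $\mathbf P'$, equations (11) and (12) give
$$\begin{aligned}(\partial_AL'-\partial_QL')/s'&=X+Y-e(X)+e(Y)+\delta'\log u\\&=-2[e(X)-e(Y)]+\delta'\log u-\delta\log v\\&=(\delta'+\delta-\delta^2-4e_2c)X-2U+O(\varepsilon^4).\end{aligned}$$
By (14), we can choose $\delta'$ so that this equals $-2r^3V+O(\varepsilon^4)$. Choose $P_2'$ so that $\partial_AL'=0$, and $P_1'$ so that $\partial_BL'=-\frac23r^3V$. Then
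$$P_1'=P(1-\tfrac13\varepsilon\zeta)+O(\varepsilon^2),\qquad P_2'=P(1+\tfrac23\varepsilon\zeta)+O(\varepsilon^2).$$
The parameters of $\mathbf P'$ therefore satisfy $(P',\zeta')\to(P,-\zeta)$ and $\varepsilon'/\varepsilon\to1$.

The Hessian of $L'$ is $\Lambda'+O(\varepsilon)$, where $\Lambda'$ is $\Lambda$ with the order of the components reversed. Moreover,
$$\nabla L'(z^*)=\tfrac23r^3V(0,1,-1)+O(\varepsilon^4)=-\Lambda'd'+O(\varepsilon^4),\qquad d':=\tfrac13r^3V(1,-2,1).$$
For any displacement $d=O(\varepsilon^3)$, Taylor's formula and the argument for (10), applied to $L'$, give
$$L(z^*+d)=\eta_f(\mathbf P_\varepsilon)+\tfrac12d^{\mathsf T}\Lambda d+O(\varepsilon^7),$$
$$L'(z^*+d)\le\eta_f(\mathbf P')+\tfrac12(d-d')^{\mathsf T}\Lambda'(d-d')+O(\varepsilon^7).$$
For $d=\frac13r^3V(0,-1,1)+O(\varepsilon^4)$, both quadratic terms equal $r^6\|V\|^2/18+O(\varepsilon^7)=\Gamma\varepsilon^6+O(\varepsilon^7)$.

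Now $\nabla\Delta_f(z^*)=r\hat X(1,-2,1)+O(\varepsilon^2)$ and $V\perp\hat X$, so $\Delta_f(z^*+d)=O(\varepsilon^5)$. Fix $\nu>\Gamma-j$. Moving $A$ by $O(\varepsilon^4)$ along $\hat X$, we arrange that $z=z^*+d$ has $\Delta_f(z)=-3\nu\varepsilon^6$. Then
$$I(z)=\eta_f(\mathbf P_\varepsilon)+(\Gamma+\nu)\varepsilon^6+O(\varepsilon^7),\qquad I_{\mathbf P'}(\bar z)\le\eta_f(\mathbf P')+(\Gamma-\nu)\varepsilon^6+O(\varepsilon^7).$$
Since $\Gamma-\nu<j$, the hypothesis gives $E(\Phi|\mathbf P')>I_{\mathbf P'}(\bar z)$ for small $\varepsilon$. By (9), $\limsup_{\varepsilon\to0}J_\Phi(P,\zeta,\varepsilon)\le\Gamma+\nu$. Let $\nu\downarrow\Gamma-j$. ∎

### D. Proof of Theorem 3 (Corrected GJS Comparison)

Write $I=I_{\mathbf P}$, $\eta=\eta_G(\mathbf P)$ and $\Delta=\Delta_G$.

**1) No loss.** We show that, for a constant $c_\alpha>0$ depending only on $\alpha$ and $|\mathcal X|$,
$$\Delta(z)\le R(z)\quad\Longrightarrow\quad I(z)\ge\eta+c_\alpha R(z)^4.\tag{18}$$
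This is clear if $R(z)=0$. Otherwise, let $\theta=1/(1+\max|k|)$ and $d=\theta wk$, extended by zero. Put $B'=B+d$, $Q'=Q-d/\alpha$ and $z'=(A,Q',B')$. Since $\sum_xd(x)=0$ and $|d|\le(1-\theta)\min\{B,\alpha Q\}$, these are distributions, and $m_B$ is unchanged. Hence
$$G(B',Q')-G(B,Q)=\theta\langle k,\ell\rangle+D(B'\|B)+\alpha D(Q'\|Q).\tag{19}$$

From $\|k+\ell\|=\|\ell\|$ we get $\langle k,\ell\rangle=-\|k\|^2/2$. The power series of $(1+y)\log(1+y)-y$ shows that it is at most $y^2(1+|y|)/2$ for $|y|\le1$. So the last two terms of (19) sum to at most $(2-\theta)\theta^2\|k\|^2/2$. Using (2) and $\theta\|k\|\le\theta\max|k|=1-\theta$,
$$I(z)-I(z')\ge\tfrac12\theta(1-\theta)^2\|k\|^2\ge\tfrac12(\theta\|k\|)^4 .$$
Now $R(z)=\theta\langle k,p\rangle\le\theta\|k\|\,\|p\|$. Also, $\|p\|$ is uniformly bounded because $w\le\min\{B,(1+\alpha)m_A\}$. Thus $I(z)-I(z')\ge c_\alpha R(z)^4$.

The variational formula for $G$ gives
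$$G(A,Q')\le D(A\|m_A)+\alpha D(Q'\|m_A)=G(A,Q)+\alpha D(Q'\|Q)-\sum_xd(x)\log\frac{Q(x)}{m_A(x)} .$$
Subtracting (19) yields $\Delta(z')\le\Delta(z)-\theta\langle k,p\rangle\le0$. So $I(z')\ge\eta$, which proves (18).

Failure of (8) means $\Delta(z)+R(\bar z)\le R(z)$. Hence (18) gives $\eta_*\ge\eta$.

**2) Minimizers for $G$.** Let $z=(A,Q,B)$ attain $\eta$. Then $\Delta(z)=0$, since otherwise we could move $z$ towards $(P_1,P_2,P_2)$.

The common value $G(A,Q)=G(B,Q)$ is positive. Otherwise $A=Q=B$, and the feasible triple $(W,W,P_2)$ with $W\propto(P_1P_2^\alpha)^{1/(1+\alpha)}\ne P_2$ would have a strictly smaller rate.

Next, $A$ has full support. Suppose $A(x)=0$. Mix $A$ with the point mass at $x$ with weight $\tau$, and then with $Q$ with weight $C\tau$. For a large constant $C$, convexity of $G$ keeps the triple feasible, while $I$ has derivative $-\infty$ at $\tau=0$. This is a contradiction.

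The gradient $\log(A/m_A)$ of $\Delta$ in $A$ is not constant. Apply Lagrange's rule on the face containing $z$ in its relative interior. There is $s\ge0$ such that
$$\log\frac A{P_1}+s\log\frac A{m_A},\qquad\log\frac Q{P_2}+s\log\frac{m_B}{m_A},\qquad\log\frac B{P_2}-s\log\frac B{m_B}\tag{20}$$
are constant on the supports of $A$, $Q$ and $B$, respectively. Near $z$, a small violation $\Delta=\nu>0$ can be repaired by moving $A$, at cost $(s+o(1))\nu$ in $I$.

Note that $\Delta=H(B)-H(A)+(1+\alpha)[H(m_A)-H(m_B)]$. This has two consequences.

- Moving mass $\tau$ to a zero of $Q$ changes $I$ by $\alpha\tau\log\tau+O(\tau)$ and raises $\Delta$ by at most $O(\tau)$. So $Q$ has full support.
- Moving mass $\tau$ to a zero of $B$ and repairing the constraint changes $I$ by $(1-s+o(1))\tau\log\tau$. So $B$ has full support if $s<1$.

In particular $s>0$, since $s=0$ would give $z=(P_1,P_2,P_2)$. With $u=A/Q$ and $v=B/Q$, differences of the expressions in (20) give
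$$\frac{P_1}{P_2}\propto\frac{u^{1+s}}{(\alpha+v)^s},\qquad(1-s)\log v+s\log(\alpha+u)=\text{const}\quad\text{on }\{v>0\}.\tag{21}$$

**3) Strict gain.** Suppose $\eta_*=\eta$. Take triples $z_n\to z$ that fail (8) and have $I(z_n)\to\eta$. By (18), $R(z_n)\to0$. Hence $\Delta(z)\le0$ and $z$ is a minimizer. By step 2, $\Delta(z)=0$, so $R(\bar z_n)\to0$.

Since $A$ and $Q$ have full support, the numerator of $R$ is continuous near $\bar z$ and its denominator is bounded there. Thus equality holds in the Cauchy–Schwarz inequality at $\bar z$. As $A\neq Q$, the function $\log(A/m_B)$ is an affine function of $\log(A/Q)$. Equivalently,
$$\alpha+v=Cu^\beta$$
for constants $C>0$ and $\beta$, with $\beta\ne0$ because $B\ne Q$. By (21), $P_1/P_2$ is a function of $u$. It remains to show that $u$ takes at most three values.

Regard $v=Ce^{\beta y}-\alpha$ as a function of $y=\log u$ on the interval where it is positive. The derivative of $(1-s)\log v+s\log(\alpha+u)$ vanishes exactly when
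$$N(y):=\frac u{\alpha+u}\cdot\frac v{\alpha+v}=\frac{(s-1)\beta}s.\tag{22}$$
The function $\log N$ is strictly concave, so (22) has at most two solutions. If $B$ has full support, (21) and Rolle's theorem leave at most three values of $u$.

If $B$ has a zero, then $s\ge1$. Now (22) has no solution unless $\beta>0$, in which case $N$ is strictly increasing and there is at most one. So at most two values of $u$ have $v>0$, and exactly one has $v=0$.

Hence $\eta_*=\eta$ forces $P_1/P_2$ to take at most three values.

**4) The algorithms.** For Algorithm 1, consider the following event: for every reference $l$, every sequence of the other class is farther than every other sequence of the class of $l$. By the method of types and a union bound, its complement has exponent at least $\min\{\eta_*(P_{\rm A},P_{\rm N}),\eta_*(P_{\rm N},P_{\rm A})\}$. On the event, induction over the merges shows that the class of the reference is listed first. Since $t<\lceil M/2\rceil\le M-t$, the index $i^*$ is nominal and the output is correct.

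Algorithm 2 is correct if the outlier is farther in its comparison with each nominal sequence. By the method of types and convexity of $D$, each such comparison fails with exponent at least $\eta_*(P_{\rm A},P_{\rm N})$. ∎

### E. Proof of Theorem 4 (Binary Alphabets)

Identify distributions with points of $[0,1]$, and let $z=(A,Q,B)$ attain $\eta_G(\mathbf P)$. By step 2 of Appendix D, $A$ and $Q$ are interior and $G(A,Q)=G(B,Q)>0$.

If $A=B$, then $\bar z=z$, and (9) with $\mathbf P'=\mathbf P$ contradicts the hypothesis. So $A$ and $B$ lie on opposite sides of $Q$. Move both slightly towards $Q$, keeping $\Delta_G(z)=0$ and $I_{\mathbf P}(z)<E(\Phi|\mathbf P)$. All three distributions are now interior.

Since $Q$ lies strictly between $A$ and $m_B$,
$$s':=\frac{\operatorname{logit}A-\operatorname{logit}Q}{\operatorname{logit}A-\operatorname{logit}m_B}\in(0,1).$$
This choice makes $\log(A/Q)-s'\log(A/m_B)$ constant. Hence the conditions (20), written for $\bar z$ and $s'$, can be solved for distributions $\mathbf P'=(P_1',P_2')$ with full support.

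By (2) and $s'\in(0,1)$, the function $I_{\mathbf P'}+s'\Delta_G$ is convex, so its stationary point $\bar z$ is a global minimizer. Therefore
$$\eta_G(\mathbf P')=I_{\mathbf P'}(\bar z)\ge G(A,Q)>0,$$
and in particular $P_1'\ne P_2'$.

Finally, move $\bar z$ slightly towards $(P_1',P_2',P_2')$. Then $I_{\mathbf P'}(\bar z)<\eta_G(\mathbf P')$, while still $I_{\mathbf P}(z)<E(\Phi|\mathbf P)$. By (9), $E(\Phi|\mathbf P')<\eta_G(\mathbf P')$. ∎
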